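# How Much Dependence Can a White Noise Test Tolerate? Minimax Detection Rates under Nonsummable Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guay, Guerre and Lazarová (2013) test the weak white noise hypothesis against many small autocorrelations, assuming that physical dependence coefficients decay faster than $j^{-7}$. We determine what any test can achieve when the decay is $j^{-\beta}$ with $1/2<\beta<1$. For $P\le n^{2/3}$ lags and moments of order $q\ge4$ with $q>1/(1-\beta)$, the smallest detectable sum of $P$ squared autocorrelations has order
$$n^{1-2\beta}+P^{1/2}n^{-\beta}+Pn^{2-4\beta},$$
up to a logarithmic factor in the last term only. The lower bound holds against Gaussian moving averages. Its main ingredient is an exactly uncorrelated cubic Volterra process which is close in total variation to a Gaussian moving average with random coefficients. Consequently, the rate of Guay et al. is unattainable for $\beta<1$. In the same range of lags, and for $q>4$, autocorrelations of order $o(n^{-1/2})$ can be detected when $\beta>3/4$ but not when $\beta<3/4$.

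## 1. Introduction

Many economic series are uncorrelated without being independent, and a test for serial correlation should keep its level for them. Romano and Thombs (1996) showed that the usual chi-square calibration of the Box and Pierce (1970) statistic does not. The situation improves when the number of lags grows. The normal limit of Hong (1996) was extended to weak white noise by Shao (2011), under geometric decay of the dependence coefficients $\delta_q(j)$ of Wu (2005), and by Xiao and Wu (2014) under $\sum_j j^6\delta_8(j)<\infty$. Hill and Motegi (2020) treat the largest sample correlation under near-epoch dependence.

Guay, Guerre and Lazarová (2013), hereafter GGL, added an optimality theory. They assume more than twelve moments and $\delta_q(j)=O(j^{-7-b})$ for some $b>0$. Their data-driven test is consistent when $N_n$ of the first $P_n$ correlations exceed $\rho_n$ in absolute value and, for a large constant $\kappa$,
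$$N_n\rho_n^2\ \ge\ \kappa^2(2\ln\ln n)^{1/2}\,P_n^{1/2}/n .\tag{1.1}$$
This allows $\rho_n=o(n^{-1/2})$. GGL show that (1.1) is the best adaptive rate for dense alternatives. Their lower bound uses an independent Gaussian null, as do those of Ermakov (1994) and Butucea and Zgheib (2016). Such bounds cannot tell how far the dependence assumption can be relaxed, or what robustness costs once it is relaxed.

This paper answers these questions for $\delta_q(j)=O(j^{-\beta})$, $1/2<\beta<1$. Put $\eta=n^{1/2-\beta}$. For $P\le n^{2/3}$, $q\ge4$ and $q>1/(1-\beta)$, the minimax rate for the sum of the first $P$ squared correlations is
$$\eta^2+\eta\,(P/n)^{1/2}+P\eta^4,\tag{1.2}$$
up to a logarithmic factor in the last term. The middle term is $n^{1-\beta}$ times the Gaussian rate $P^{1/2}/n$, so pooling more lags in this range never removes the loss. We also show that, for tests whose level is uniform over the null, (1.1) already fails under the decay $(\ln\ln j)^{1/2}/j$.

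The three terms have a heuristic explanation. Shocks more than $n$ periods old can move an observation by an amount $\eta$. They can therefore set a moving average coefficient of size $\eta$ for the whole sample, which gives the familiar long memory rate $\eta^2$. They can also select a frequency. A component of amplitude $\eta$ at that frequency has covariances of order $\eta^2$ at $P$ lags, which gives $P\eta^4$.

The middle term comes from feedback. The sampling error in $P$ covariances has length $(P/n)^{1/2}$. A white noise can feed its own past sampling error into its present value with amplitude $\eta$, so that accidental correlations persist. We construct a process which does this so accurately that no test can distinguish it from a Gaussian moving average with random coefficients.

The closest analogue of the middle term known to us is in robust mean testing. Narayanan (2022) and Canonne et al. (2023) find, up to logarithms, a term $\epsilon(d/n)^{1/2}$ when an adversary inspects $n$ observations in dimension $d$ and then alters a fraction $\epsilon$ of them. Here the effect must be produced by a stationary, causal and exactly uncorrelated process. Our constructions for the other two terms use nonlinear functions of long moving averages, a device also used by Li and Wu (2026) in counterexamples to strong approximation.

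Section 2 gives the assumptions and constructs a test. Section 3 studies its level and power. Section 4 contains the lower bounds and the feedback example, and Section 5 concludes. All proofs are in Supplementary Materials A and B below.

## 2. Assumptions and construction of the test

We observe $u_1,\dots,u_n$ from a stationary process $u_t=F(\dots,e_{t-1},e_t)$, where the $e_t$ are i.i.d. random elements. Let $R_j=\operatorname{Cov}(u_t,u_{t+j})$ and $\|Z\|_q=\mathbb E^{1/q}|Z|^q$. The coefficient $\delta_q(j)$ is the $L^q$ norm of the change in $u_t$ when $e_{t-j}$ is replaced by an independent copy. Let $\mathcal C$ be the class of such processes with
$$\mathbb Eu_t=0,\qquad R_0\ge 1/M,\qquad \|u_t\|_q\le M,\qquad \delta_q(j)\le M(1+j)^{-\beta}\quad(j\ge0).$$
We use three subclasses of $\mathcal C$:

- The null $\mathcal W$ contains the processes with $R_j=0$ for all $j\ne0$.
- The alternative $\mathcal A(P,\rho)$ contains those with $|R_j/R_0|\ge\rho$ for at least $P/5$ lags $j\in[1,P]$. These are saturated alternatives in the terminology of GGL.
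- The class $\mathcal G(P,\rho)$ contains the Gaussian members of $\mathcal A(P,\rho)$ with $R_j=0$ for $j>2P$.

**Assumption D (Dependence).** The constants $\beta\in(1/2,1)$, $q\ge4$ and $M$ are fixed, and $M$ is large enough given $\beta$ and $q$.

**Assumption P (Lags).** $1\le P_n\le n^{2/3}$.

**Assumption Q (Moments).** $q>1/(1-\beta)$.

Assumption P includes the range $P_n=o(n^{1/2})$ of GGL. Assumption Q is needed only for the upper bound.

Let $m=\lfloor n/3\rfloor$. Compute covariances separately on the first and last thirds of the sample,
$$\widehat R^{(1)}_j=\frac1m\sum_{t=j+1}^{m}u_tu_{t-j},\qquad \widehat R^{(2)}_j=\frac1m\sum_{t=2m+j+1}^{3m}u_tu_{t-j},$$
and set
$$\widehat T_p=\sum_{j=1}^p\widehat R^{(1)}_j\widehat R^{(2)}_j .$$
Dropping products of nearby terms is a standard way to reduce the bias of a quadratic statistic; see Wang and Shao (2020). Zhang and Shao (2024) use sample splitting in a different test of zero autocorrelation. Our critical values and lower bounds use, respectively,
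$$\overline r_n^{\,2}(P)=n^{1-2\beta}+P^{1/2}n^{-\beta}+Pn^{2-4\beta}(\ln n)^{5},$$
$$\underline r_n^{2}(P)=n^{1-2\beta}+P^{1/2}n^{-\beta}+Pn^{2-4\beta}(\ln n)^{-8}.$$

## 3. Level and consistency

The first theorem covers both a given order and a data-driven order.

**Theorem 1.** *Let Assumptions D, P and Q hold and let $\gamma_n\to\infty$. Each test below has rejection probability tending to $0$ uniformly over $\mathcal W$, and tending to $1$ uniformly over the stated alternatives in $\mathcal C$.*

*(i) Reject when $\widehat T_{P_n}\ge\gamma_n\overline r_n^{\,2}(P_n)$. The alternatives are those with $\sum_{j=1}^{P_n}R_j^2\ge8\gamma_n\overline r_n^{\,2}(P_n)$.*

*(ii) Let $\widehat p$ maximize $\widehat T_p/\overline r_n^{\,2}(p)$ over the powers of two in $[1,2n^{2/3}]$, and reject when $\widehat T_{\widehat p}\ge\gamma_n\ln n\;\overline r_n^{\,2}(\widehat p)$. The alternatives are those with $\sum_{j=1}^{P}R_j^2\ge16\gamma_n\ln n\;\overline r_n^{\,2}(P)$ for some $P\le n^{2/3}$.*

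The sequence $\gamma_n$ may diverge arbitrarily slowly. Hence $\mathcal A(P_n,\rho_n)$ can be detected whenever $P_n\rho_n^2/\overline r_n^{\,2}(P_n)\to\infty$. The theorem requires no summability of cumulants, and the alternative may have an unbounded spectral density.

## 4. Rate-optimality and comparison with the short memory case

Our main result shows that no test does better, apart from the logarithm in the last term. A test $\phi_n$ is any $[0,1]$-valued function of the sample.

**Theorem 2.** *Let Assumptions D and P hold, and let $\rho_n>0$ satisfy $P_n\rho_n^2=o(\underline r_n^2(P_n))$.*

*(i) Every sequence of tests satisfies*
$$\inf_{v\in\mathcal G(P_n,\rho_n)}\mathbb E_v\phi_n\ \le\ \sup_{u\in\mathcal W}\mathbb E_u\phi_n+o(1).$$

*(ii) There is a single $u\in\mathcal W$, not changing with $n$, such that every sequence of tests satisfies*
$$\liminf_{n\to\infty}\Big(\inf_{v\in\mathcal A(P_n,\rho_n)}\mathbb E_v\phi_n-\mathbb E_u\phi_n\Big)\le0 .$$

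In part (i) the alternatives are Gaussian, so the loss is due to the null. Part (ii) shows that the loss remains, along a subsequence, if the level is required only for each fixed white noise.

For $\beta>3/4$ the leading term is as follows, ignoring logarithms.

| Number of lags, $P\le n^{2/3}$ | Smallest detectable $\sum_{j\le P}R_j^2$ |
|---|---|
| $P\le n^{2-2\beta}$ | $n^{1-2\beta}$ |
| $n^{2-2\beta}\le P\le n^{6\beta-4}$ | $P^{1/2}n^{-\beta}$ |
| $P\ge n^{6\beta-4}$ | $Pn^{2-4\beta}$ |

For $\beta\le3/4$ the first term gives way directly to the last at $P=n^{2\beta-1}$. The two bounds agree up to constants whenever the last term of $\overline r_n^{\,2}$ is not dominant. This covers all $P\le n^{1/2}$ if $\beta>3/4$, and all $P\le n^{2/3}$ if $\beta>7/9$.

The next result locates the point at which correlations below the parametric rate cease to be detectable.

**Corollary 1.** *Let Assumption D hold.*

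*(i) If $\beta<3/4$, the conclusions of Theorem 2 hold for every $P_n\le n^{2/3}$ and every $\rho_n=O(n^{-1/2})$.*

*(ii) If $\beta>3/4$, $q>4$ and $P_n=\lfloor n^{1/2}\rfloor$, there are $\rho_n=o(n^{-1/2})$ and a test whose errors tend to $0$ uniformly over $\mathcal W$ and over the nonempty class $\mathcal A(P_n,\rho_n)$.*

We now give the example behind the middle term. Let all $x_t,\varepsilon_t,\psi_j$ be independent standard normal variables, and consider
$$v_t=x_t+\rho\sum_{j=1}^P\psi_jx_{t-j}+\sigma\varepsilon_t,\tag{4.1}$$
$$u_t=x_t+\varepsilon_t+\sum_{j=1}^P\Big(\sum_{k=1}^nb_k\,\varepsilon_{t-k}\,x_{t-k-j}\Big)x_{t-j}.\tag{4.2}$$
Given $\psi$, (4.1) is a Gaussian moving average. It is the randomized alternative of GGL's simulations plus independent noise. In (4.2), the coefficient $\rho\psi_j$ is replaced by a weighted past sample covariance at lag $j$, in the spirit of the innovations form of a Kalman filter.

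**Theorem 3.** *Let $1\le P\le n$, $n\rho^2\le1$ and $P\rho^2\le1/2$. There are $b_1,\dots,b_n\in[0,\rho^2]$ and $\sigma^2\in[1/2,1]$ with the following properties.*

*(i) The process (4.2) is a weak white noise with variance in $[2,3]$. For all $q\ge2$ and $j\ge1$,*
$$\delta_q(j)\le C_q\,\rho^2\big\{n^{1/2}\,\mathbb I(j\le P)+P^{1/2}\,\mathbb I(j\le2n)\big\}.$$

*(ii) The total variation distance between the laws of $(u_1,\dots,u_n)$ and $(v_1,\dots,v_n)$, with $\psi$ integrated out, is at most an absolute constant times*
$$(nP)^{1/2}\rho^2+n^{3/2}P\rho^4 .$$

The dependence coefficients of (4.2) are quadratic in $\rho$, although the correlations it imitates are linear in $\rho$. At the GGL rate this has the following consequence.

**Proposition 1.** *Fix $\kappa>0$ and $q\ge2$, and let $P_n=\lfloor n^{1/20}\rfloor$. There are a constant $C$ and a sequence of weak white noises $u^{(n)}$, with variances in $[2,3]$ and bounded $L^q$ norms, such that*
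$$\delta_q(j)\le C\,\{\ln\ln(j+16)\}^{1/2}/(1+j)$$
*and the following holds. For any tests $\phi_n$, there are Gaussian $MA(P_n)$ processes $v^{(n)}$ which, for large $n$, satisfy (1.1), $R_0\in[1,3]$ and $\delta_q(j)\le C(1+j)^{-8}$, and for which*
$$\mathbb E_{v^{(n)}}\phi_n\le\mathbb E_{u^{(n)}}\phi_n+o(1).$$

These alternatives obey GGL's own decay condition. Thus their exponent $7+b$ cannot be lowered below $1$, even under the null alone. Conversely, apply Theorem 1 with $\beta$ close to $1$. It shows that for every $\epsilon>0$, the decay $j^{-1}$ and sufficiently many moments allow the rate $n^{\epsilon}P^{1/2}/n$ for $P\le n^{2/3}$.

## 5. Concluding remarks

Two decay exponents govern the detection of many small autocorrelations. Below $1$, the Gaussian rate is lost by a power of $n$. Below $3/4$, correlations of order $n^{-1/2}$ cannot be detected with any number of lags up to $n^{2/3}$.

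The logarithmic factor in the last term of (1.2) remains undetermined, and with it the case $\beta=3/4$ of Corollary 1. We do not claim that Assumption Q, or the factor $\ln n$ paid for adapting to $P$, is necessary. The test uses $\beta$ and conservative critical values, and estimated residuals are not covered.

## Supplementary Material A: proofs of main results

Constants $C$ depend only on $\beta,q,M$ unless a subscript indicates otherwise. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $|\cdot|_{\rm op}$ and $|\cdot|_F$ for the operator and Frobenius norms. Recall that $\eta=n^{1/2-\beta}$. The following four results are proved in Supplementary Material B.

**Proposition A.1.** *Let Assumptions D and Q hold, $u\in\mathcal C$ and $1\le P\le m/2$. Put $r^2=\sum_{j=1}^PR_j^2$ and $\overline r=\overline r_n(P)$. There are nonnegative random variables $\xi$ and $Y_P$, with $\xi$ not depending on $P$, such that $\mathbb E\xi^2\le C$, $\mathbb EY_P\le C(\overline r^{\,2}+\overline r^{\,1/2}r^{3/2})$ and*
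$$\Big|\widehat T_P-\sum_{j=1}^P(1-j/m)^2R_j^2\Big|\le(1+\xi^2)Y_P .$$

**Lemma A.1.** *Let $P\le n$, $b_k\in[0,\rho^2]$ for $k\le n$ and $b_k=0$ for $k>n$. Put $g_{ts}=\sum_{j=1}^Px_{t-j}x_{s-j}$ and, for $t\ge s$,*
$$\Delta_{ts}=\sum_{l\ge1}b_lb_{l+t-s}\,(g_{t,s-l}\,g_{s,s-l}-g_{ts}).$$
*Then $\mathbb E\Delta_{ts}=0$ and $\mathbb E\Delta_{ts}^2\le CnP^2\rho^8$ for an absolute constant $C$.*

**Lemma A.2.** *Let $P\le n$, $P\to\infty$ and $P\rho^2\to0$. With probability tending to one, $\max_j|\psi_j|\le\ln n$ and the process (4.1) given $\psi$ has $R_0\le3$ and $|R_j/R_0|\ge\rho/6$ for at least $P/5$ lags $j\le P$.*

**Lemma A.3.** *Let $J\ge2$ and $\epsilon\in(0,1)$. There is a stationary process $W_t=(W_{1t},\dots,W_{Jt})$, a function of the latest $L\le C_\epsilon n\ln^2J$ terms of an i.i.d. sequence, such that:*

*(a) $W_{it}\ge0$, $\sum_iW_{it}\le1$, and the law of the process is invariant under permutations of $i$;*

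*(b) with probability at least $1-\epsilon$, the vectors $W_1,\dots,W_n$ all equal the same coordinate vector;*

*(c) if $W_t^*$ is obtained by replacing one innovation by an independent copy, then $\||W_t-W_t^*|_1\|_q\le C_qn^{-1/2}$.*

### A.1. Proof of Theorem 1

Under the null, $r=0$ and Proposition A.1 gives $\widehat T_{P_n}=O_{\mathbb P}(\overline r_n^{\,2}(P_n))$ uniformly. There are $O(\ln n)$ dyadic orders, so $\mathbb E\max_pY_p/\overline r_n^{\,2}(p)\le C\ln n$. Hence $\max_p\widehat T_p/\overline r_n^{\,2}(p)=O_{\mathbb P}(\ln n)$. This proves both statements on the level.

Under the alternatives in (i), $r/\overline r\to\infty$ uniformly. Therefore $\widehat T_{P_n}\ge r^2/4-o_{\mathbb P}(r^2)$, while the critical value is at most $r^2/8$. For (ii), apply the same argument to the power of two $p\in[P,2P)$, using $\overline r_n^{\,2}(p)\le2\overline r_n^{\,2}(P)$. $\square$

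### A.2. Proof of Theorem 3

Set $b_k=0$ for $k>n$. Since $n\rho^2\le1$, the continuous map $b\mapsto(\rho^2-\sum_{l\ge1}b_lb_{l+h})_{1\le h\le n}$ sends $[0,\rho^2]^n$ into itself. Brouwer's theorem gives $b$ with
$$b_h+\sum_{l\ge1}b_lb_{l+h}=\rho^2,\qquad 1\le h\le n.\tag{A.1}$$
We have $|b|^2\le n\rho^4\le\rho^2$. Hence $\sigma^2=1-P(\rho^2-|b|^2)$ belongs to $[1/2,1]$.

Write (4.2) as $u_t=x_t+\varepsilon_t+\sum_kb_kg_{t,t-k}\varepsilon_{t-k}$. Given the whole sequence $x$, this is a Gaussian process with mean $x_t$. By (A.1), its conditional covariance is
$$\Sigma^0_{ts}=\rho^2g_{ts}+\Delta_{ts}\quad(1\le t-s\le n),\qquad \Sigma^0_{tt}=1+|b|^2g_{tt}+\Delta_{tt},$$
and $\Sigma^0_{ts}=0$ for $t-s>n$. For $t\ne s$ we have $\mathbb Ex_tx_s=\mathbb Eg_{ts}=0$. Lemma A.1 then shows that $u$ is uncorrelated, with variance $2+P|b|^2\le3$.

For fixed $t$, the monomials $\varepsilon_{t-k}x_{t-i}x_{t-k-i}$ are orthonormal. At most $n\mathbb I(j\le P)+2P$ of them involve the date $t-j$, and none does if $j>2n$. This proves the bound in (i) for $q=2$. The general case follows from the equivalence of moments of Gaussian polynomials of degree three.

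Given $x$, and with $\psi$ integrated out, $(v_1,\dots,v_n)$ is also Gaussian with mean $(x_1,\dots,x_n)$. Its covariance is $\Sigma^1_{ts}=\sigma^2\mathbb I(t=s)+\rho^2g_{ts}$. Thus, for $1\le s\le t\le n$,
$$\Sigma^0_{ts}-\Sigma^1_{ts}=\Delta_{ts}-\mathbb I(t=s)(\rho^2-|b|^2)(g_{tt}-P).$$
Lemma A.1 and $\operatorname{Var}(g_{tt})=2P$ give
$$\mathbb E|\Sigma^0-\Sigma^1|_F^2\le C(n^3P^2\rho^8+nP\rho^4).$$
The total variation distance between nondegenerate Gaussian laws with the same mean is at most $\frac32|(\Sigma^1)^{-1/2}(\Sigma^0-\Sigma^1)(\Sigma^1)^{-1/2}|_F$ (Devroye et al., 2018). Since $\Sigma^1\succeq I/2$, the conditional distance is at most $3|\Sigma^0-\Sigma^1|_F$. Averaging over $x$ proves (ii). $\square$

### A.3. Proof of Theorem 2

Write $P=P_n$. Part (i) is implied by the following claim.

*Claim. For every $\epsilon\in(0,1)$ and all large $n$, some member of $\mathcal W$ has a sample law within total variation distance $\epsilon$ of a mixture of sample laws from $\mathcal G(P,\rho_n)$.*

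We split the sample sizes according to which term of $\underline r_n^2(P)$ is largest, and ignore any of the three sets that is finite. Every process constructed below has variance at least $1$ and $L^q$ norm at most $C_q$. Membership of $\mathcal C$ therefore requires only a bound on $\delta_q(j)$ for $j\ge1$.

**Step 1: the second term is largest.** Comparison with the first term gives $P\ge n^{2-2\beta}$. Comparison with the geometric mean of the other two terms gives $n^{-\beta}\ge n^{3/2-3\beta}(\ln n)^{-4}$, which forces $\beta\ge3/4$.

Take $\rho=6\rho_n$, so that $\rho^2=o(n^{-\beta}P^{-1/2})$. Then $n\rho^2\to0$ and Theorem 3 applies. The process (4.2) has $\delta_q(j)=o(n^{-\beta})$ for $P<j\le2n$. For $j\le P$ it has $\delta_q(j)=o(\eta P^{-1/2})=o(P^{-\beta})$. Hence it belongs to $\mathcal W$. The distance in Theorem 3(ii) is $o(\eta+n^{3/2-2\beta})=o(1)$.

Conditioning $\psi$ on the event of Lemma A.2 changes the mixture by $o(1)$. On this event, (4.1) has $\delta_q(j)\le C_q\rho\ln n\,\mathbb I(j\le P)$. By Assumption P,
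$$\rho^2P^{2\beta}\le n^{-\beta}P^{2\beta-1/2}\le n^{(\beta-1)/3}.$$
Thus $\rho\ln n=o(P^{-\beta})$, and these processes belong to $\mathcal G(P,\rho_n)$.

**Step 2: a switching construction.** Let $\varepsilon_t,\zeta_{it},\zeta'_{it}$ be independent standard normal variables, independent of the process $W$ of Lemma A.3. Let $Z_{1t},\dots,Z_{Jt}$ be causal moving averages of these variables, with unit variance, order at most $2P$, and a coefficient vector of length at most $(2/P)^{1/2}$ at each lag. Put
$$u_t=\varepsilon_t+\omega\sum_{i=1}^JW_{it}Z_{it},\qquad v^i_t=\varepsilon_t+\omega Z_{it}.$$
By properties (a) and (b), the sample law of $u$ is within $\epsilon$ of the uniform mixture of the sample laws of the $v^i$. Conditioning on the weights and using (a), (c) and Minkowski's inequality gives
$$\delta_q(j)\le C_q\,\omega\big\{P^{-1/2}\mathbb I(j\le2P)+n^{-1/2}\mathbb I(j<L)\big\},\qquad j\ge1,$$
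for $u$ and for each $v^i$. These processes therefore belong to $\mathcal C$ for large $n$, provided that
$$\omega=o\big(\eta(\ln J)^{-2\beta}\big).\tag{A.2}$$

**Step 3: the first term is largest.** Let $K$ be the power of two in $(P/2,P]$. Golay (1961) gives $c,c'\in\{-1,1\}^K$ with $\sum_j(c_jc_{j+h}+c'_jc'_{j+h})=0$ for every $h\ge1$. Take $J=2$, $\omega=3P^{1/2}\rho_n$ and
$$Z_{1t}=-Z_{2t}=(2K)^{-1/2}\sum_{j=1}^K(c_j\varepsilon_{t-j}+c'_j\zeta_{1,t-j}).$$
Condition (A.2) holds. The process $Z_1$ is uncorrelated and $\mathbb E(W_{1t}-W_{2t})=0$, so $u$ is uncorrelated. Each $v^i$ has $R_0=1+\omega^2\le2$ and $|R_j|=\omega(2K)^{-1/2}\ge2\rho_n$ for $1\le j\le K$. Hence $v^i\in\mathcal G(P,\rho_n)$.

**Step 4: the third term is largest.** Here $P\to\infty$. Take $J=2P$, $\omega^2=8\rho_n$, $\lambda_i=2\pi i/J$ and
$$Z_{it}=J^{-1/2}\sum_{j=0}^{J-1}\big(\zeta_{i,t-j}\cos j\lambda_i+\zeta'_{i,t-j}\sin j\lambda_i\big).$$
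Condition (A.2) holds because $\rho_n=o(\eta^2(\ln n)^{-4})$. The processes $Z_i$ are independent, with covariances $(1-h/J)_+\cos h\lambda_i$. For $h\ge1$, the covariance of $u$ is therefore
$$\omega^2\,\mathbb E[W_{1t}W_{1,t-h}]\,(1-h/J)_+\sum_{i=1}^J\cos h\lambda_i=0 .$$

If $|\cos h\lambda|<1/2$, then $|\cos2h\lambda|>1/2$. Apply this to the disjoint pairs $\{h,2h\}$ with $h\le P/2$ odd. For $P\ge5$, at least $P/5$ lags $h\le P$ have $|\cos h\lambda_i|\ge1/2$. At these lags $v^i$ has $|R_h/R_0|\ge\omega^2/8=\rho_n$. The claim is proved.

**Step 5: a single null process.** Let $a_k=2^{-k-2}$, $k\ge1$. Apply the claim to the sequence $M^3a_k^{-2}\rho_n$ with $\epsilon=1/(k+1)$. This gives increasing sample sizes $n_k$, processes $u^{(k)}\in\mathcal W$, and corresponding mixtures. Put
$$u=z+\sum_{k\ge1}a_ku^{(k)},$$
where all summands are independent and $z$ is standard Gaussian white noise. Minkowski's inequality shows that $u\in\mathcal W$ when $M$ is large.

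Replace the single summand $u^{(k)}$ by an independent draw $v$ from its mixture. Each resulting process belongs to $\mathcal C$. Its covariance at a lag $j\ge1$ is $a_k^2R_j(v)$ and its variance is at most $M^2$, so it belongs to $\mathcal A(P_{n_k},\rho_{n_k})$. Adding independent noise cannot increase total variation. At sample size $n_k$, the new mixture is therefore within $1/(k+1)$ of the law of $u$, which proves (ii). $\square$

### A.4. Proof of Corollary 1

If $\beta<3/4$, then $n^{-1}=o(n^{2-4\beta}(\ln n)^{-8})$, and (i) follows.

For (ii), choose $\beta'\in(3/4,\beta]$ with $q>1/(1-\beta')$. Apply Theorem 1(i) to the larger class defined by $\beta'$. The corresponding rate satisfies $n\overline r_n^{\,2}(P_n)/P_n\to0$. Take $\rho_n^2=40M^2\gamma_n\overline r_n^{\,2}(P_n)/P_n$, with $\gamma_n\to\infty$ slowly enough that $n\rho_n^2\to0$. Members of $\mathcal A(P_n,\rho_n)$ have $\sum_{j\le P_n}R_j^2\ge P_n\rho_n^2/(5M^2)$ and are detected. Since $\rho_n=o(1/P_n)$, the processes $v^i$ of Step 3 belong to this class for large $n$. $\square$

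### A.5. Proof of Proposition 1

Take $\rho_n^2=5\kappa^2(2\ln\ln n)^{1/2}/(nP_n^{1/2})$, and apply Theorem 3 with $P=P_n$ and $\rho=6\rho_n$. The total variation distance is $O(n^{-1/2}\ln\ln n)$.

The null has $\delta_q(j)=O(1/P_n)$ for $1\le j\le P_n$ and $\delta_q(j)=O((\ln\ln n)^{1/2}/n)$ for $P_n<j\le2n$. Its coefficients vanish beyond $2n$. This gives the stated decay.

On the event of Lemma A.2, the alternative satisfies (1.1) with $N_n\ge P_n/5$. It also has $\delta_q(j)\le C_q\rho\ln n=o(P_n^{-8})$ for $1\le j\le P_n$, and $\delta_q(j)=0$ afterwards. Some $\psi$ in this event gives a rejection probability no larger than the conditional average. $\square$

## Supplementary Material B: proofs of intermediary results

### B.1. Proof of Lemma A.1

The variable $\Delta_{ts}$ is a linear combination, with coefficients in $[0,\rho^4]$, of the terms
$$x_{t-i}\,x_{s-j}\,\{x_{s-l-i}\,x_{s-l-j}-\mathbb I(i=j)\},\qquad 1\le l\le n,\quad 1\le i,j\le P.$$
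The earliest date in such a term is $\tau=s-l-\max(i,j)$. The term has mean zero given all variables other than $x_\tau$. Hence $\mathbb E\Delta_{ts}=0$, and terms with different $\tau$ are orthogonal. There are at most $2n$ values of $\tau$. It remains to show that the sum for a fixed $\tau$ has $L^2$ norm at most $CP\rho^4$.

There are at most $P$ terms with $i=j$, and the triangle inequality suffices for them. The terms with $i>j$ sum to $x_\tau$ times the independent variable
$$\sum_{i>j}c_{ij}\,x_{t-i}\,x_{s-j}\,x_{\tau+i-j},\qquad 0\le c_{ij}\le\rho^4 .$$
Expand its second moment over $(i,j,i',j')$ by Wick's formula. There are 15 pairings, of two kinds:

- All three pairs join the two triples. Then $(i,j)$ determines $t-i'$ and $s-j'$, hence $(i',j')$.
- Each triple contains an internal pair. Then $(i,j)$ and $(i',j')$ each satisfy a nontrivial linear equation, which has at most $P$ solutions.

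Each pairing thus contributes at most $P^2\rho^8$. The terms with $i<j$ are treated in the same way. $\square$

### B.2. Proof of Lemma A.2

Given $\psi$, we have $R_0=1+\sigma^2+\rho^2|\psi|^2\le2+o_{\mathbb P}(1)$ and $R_j=\rho\psi_j+\rho^2\sum_i\psi_i\psi_{i+j}$. By Chebyshev's inequality, the last term exceeds $\rho/2$ in absolute value with probability at most $4P\rho^2$. This therefore happens for $o_{\mathbb P}(P)$ lags. Since $\mathbb P(|\psi_j|\ge1)>0.3$, the law of large numbers gives $|R_j|\ge\rho/2$ for at least $P/5$ lags, with probability tending to one. The bound on $\max_j|\psi_j|$ is a union bound. $\square$

### B.3. Proof of Lemma A.3

Let $w=c\epsilon(\ln J)^{-1/2}$ for a small absolute constant $c$, and let $L=\lceil4nw^{-2}\ln(4J/\epsilon)\rceil$. With independent standard normal variables $z_{it}$, define
$$G_{it}=L^{-1/2}\sum_{j=0}^{L-1}z_{i,t-j},\qquad W_{it}=\min\Big\{1,\ w^{-1}\big(G_{it}-\max_{k\ne i}G_{kt}\big)_+\Big\}.$$
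At most one $W_{it}$ is nonzero, and (a) follows.

Replacing the innovation at date $s$ changes $W_t$ by at most $4w^{-1}L^{-1/2}\max_i|z_{is}-z^*_{is}|$ in $\ell^1$ norm. The maximum has $L^q$ norm at most $C_q(\ln J)^{1/2}$, and $w^2L\ge n\ln J$. This proves (c).

The standard normal hazard rate at $z$ is at most $1+z_+$. Hence, for $0<y\le1$,
$$\mathbb P(z<G_{i0}\le z+y)\le y(2+z_+)\,\mathbb P(G_{i0}>z).$$
Apply this conditionally with $z=\max_{k\ne i}G_{k0}$ and sum over $i$. The gap between the two largest $G_{i0}$ is at most $y$ with probability at most $y\{2+\mathbb E(\max_iG_{i0})_+\}\le Cy(\ln J)^{1/2}$. For small $c$, the gap therefore exceeds $3w$ with probability at least $1-\epsilon/2$.

For $0\le t\le n\le L$, the process $G_{it}-G_{i0}$ is a Gaussian random walk with step variance $2/L$. Thus
$$\mathbb P\Big(\max_{i\le J,\ t\le n}|G_{it}-G_{i0}|>w\Big)\le2Je^{-w^2L/(4n)}\le\epsilon/2 .$$
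Outside the two exceptional events, the same index leads by at least $w$ at all dates $1,\dots,n$. This proves (b). $\square$

### B.4. Proof of Proposition A.1

We use a standard coupling bound. If $u_t^*$ is obtained by replacing all $e_s$, $s\le t-k$, by independent copies, then
$$\|u_t-u_t^*\|_q\le C\Big(\sum_{j\ge k}\delta_q^2(j)\Big)^{1/2}\le Ck^{1/2-\beta}.\tag{B.1}$$
It follows from Burkholder's inequality for the martingale $j\mapsto\mathbb E[u_t\mid e_t,\dots,e_{t-j}]$, whose increments have $L^q$ norm at most $\delta_q(j)$.

**Step 1: two Poincaré inequalities.** Let $F$ be a function of $N\ge2$ independent coordinates. Let $F^s$ be its value when coordinate $s$ is replaced by an independent copy, and put $|\nabla F|^2=\sum_s|F-F^s|^2$. For real $F$ and complex $F_1,\dots,F_J$, $J\ge2$,
$$\mathbb E|F-\mathbb EF|\le C\,\mathbb E|\nabla F|,\tag{B.2}$$
$$\Big\|\max_k|F_k-\mathbb EF_k|\Big\|_2\le C\ln N\,(\ln J)^{1/2}\Big\|\max_k|\nabla F_k|\Big\|_2.\tag{B.3}$$

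These follow from two inequalities on the cube $\{-1,1\}^N$ with the uniform measure. Let $\partial_sf$ be the change in $f$ when sign $s$ is flipped. For real $f$,
$$\mathbb E|f-\mathbb Ef|\le C\,\mathbb E\Big(\sum_s(\partial_sf)^2\Big)^{1/2};$$
see Talagrand (1993) or Ivanisvili et al. (2020). For $f$ with values in any Banach space, Pisier (1986) gives
$$\|f-\mathbb Ef\|_{L^2}\le C\ln N\,\Big\|\sum_s\epsilon_s\partial_sf\Big\|_{L^2},$$
where the $\epsilon_s$ are additional independent signs.

To transfer them, let $f(\theta)$ be $F$ evaluated at the original coordinate where $\theta_s=1$ and at its copy where $\theta_s=-1$. Then $f(\theta)$ and $f(-\theta)$ are independent copies of $F$, and $(\partial_sf(\theta))_s$ has the law of $(F-F^s)_s$. By Jensen's inequality, the norm of $F-\mathbb EF$ is at most that of $f(\theta)-f(-\theta)$, hence at most twice that of $f-\mathbb E_\theta f$. This gives (B.2). For (B.3), use the Banach space $\ell^\infty_J$ and the sub-Gaussian maximal inequality for the signs $\epsilon_s$.

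**Step 2: sensitivity of the sample to the innovations.** In Steps 2 and 3, $m\ge2$ is an arbitrary sample size. Write $u=(u_1,\dots,u_m)'$ and $\widehat R_j=m^{-1}\sum_{t=j+1}^mu_tu_{t-j}$.

Let $S=\lceil m^{2/(2\beta-1)}\rceil$. Take as coordinates the $e_s$ with $-S<s\le m$, together with $(e_s)_{s\le-S}$, which is treated as one coordinate with index $-S$. Then $\ln N\le C\ln m$. Let $D$ be the matrix with columns $d_s=u-u^s$.

The entries of $d_{-S}$ have $L^q$ norm at most $C/m$, by (B.1). For $-S<s\le-m$, those of $d_s$ have $L^q$ norm at most $M|s|^{-\beta}$. Therefore
$$\sum_{s\le-m}\||d_s|\|_4^2\le Cm^{2-2\beta}.\tag{B.4}$$
We claim that
$$\||D|_{\rm op}\|_4\le Cm^{1-\beta},\qquad \sum_s\mathbb E|d_s|_1^2|d_s|^2\le Cm^{3-2\beta}.\tag{B.5}$$

For the first bound, (B.4) handles the columns $s\le-m$. Split the other entries into bands $L\le1+t-s<2L$, where $L\le2m$ is a power of two. Within a band, divide the rows into at most $3m/L$ groups of $L$ consecutive rows, the last possibly shorter. Each column meets at most two groups. The operator norm of the band is thus at most $\sqrt2$ times the largest Frobenius norm of a group.

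A group has at most $L^2$ entries, each with $L^q$ norm at most $ML^{-\beta}$. The operator norm of the band therefore has $L^q$ norm at most $C(m/L)^{1/q}L^{1-\beta}$. By Assumption Q, these bounds sum to at most $Cm^{1-\beta}$.

For the second bound, $\||d_s|\|_4\le C$ for every $s$. For the $2m$ indices $s>-m$, we have $\||d_s|_1\|_4\le Cm^{1-\beta}$. For the others, use $|d_s|_1^2\le m|d_s|^2$ and (B.4). This proves (B.5).

Now let $Q_a=\sum_{j\ge0}a_j\widehat R_j=m^{-1}u'Au$, where $A$ is the lower triangular Toeplitz matrix with $A_{t,t-j}=a_j\in\mathbb C$. Then
$$m(Q_a-Q_a^s)=d_s'(A+A')u-d_s'Ad_s .$$
Young's convolution inequality gives $|d_s'Ad_s|\le|a||d_s|_1|d_s|$. By (B.5),
$$|\nabla Q_a|\le V_1\,m^{-1/2}|(A+A')u|+V_2|a|,\qquad \|V_1\|_4+\|V_2\|_2\le Cm^{1/2-\beta},\tag{B.6}$$
where $V_1=m^{-1/2}|D|_{\rm op}$ and $V_2=m^{-1}(\sum_s|d_s|_1^2|d_s|^2)^{1/2}$ do not depend on $a$.

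**Step 3: the sample spectrum.** For $K\ge1$, let $H_K=\sup_\lambda|\sum_{j=0}^K\widehat R_je^{ij\lambda}|$ and $F_K=\sum_{j=0}^K|R_j|$. Let $\widetilde u$ be the sample extended by zeros. For any $a$ supported on $K+1$ consecutive integers,
$$|a*\widetilde u|^2=m\sum_{j,k}a_j\overline a_k\widehat R_{|j-k|}\le2mH_K|a|^2,\tag{B.7}$$
because $\sum_{|j|\le K}\widehat R_{|j|}e^{ij\lambda}\le2H_K$.

Suppose $K\le m$. By Bernstein's inequality for trigonometric polynomials, $H_K$ is at most twice the maximum over $7K$ equally spaced frequencies. Apply (B.3), (B.6) and (B.7) at these frequencies, with $a_j=e^{ij\lambda}$. This gives
$$\|H_K\|_2\le2F_K+CK^{1/2}m^{1/2-\beta}(\ln m)^{3/2}\big(\|H_K\|_2^{1/2}+1\big).$$
Since $\|H_K\|_2<\infty$ and $F_K\ge1/M$, it follows that
$$\|H_K\|_2\le C\big\{F_K+Km^{1-2\beta}\ln^3(2m)\big\}.\tag{B.8}$$
This also holds for $K>m$, when $H_K=H_m$, and trivially for $m=1$.

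**Step 4: the length of the sampling error.** Return to $m=\lfloor n/3\rfloor$. Let $\widehat R=(\widehat R_j)_{j=1}^P$, $\overline R=\mathbb E\widehat R=((1-j/m)R_j)_{j=1}^P$ and $X=\widehat R-\overline R$. We show that
$$\mathbb E|X|^2\le C\big(P/n+\eta^2+P\eta^4\ln^5n+P\eta^2r^2\big).\tag{B.9}$$

For an interval $I$ of at most $L$ integers, let $U$ be either of the matrices $(\widetilde u_{t\pm j})_{1\le j\le P,\,t\in I}$. It involves a subsample of at most $L+P$ consecutive observations. Both $U$ and $U'$ act, up to reflection and restriction, by convolution with this subsample. Apply (B.7) and (B.8) to the subsample with $K=L\wedge P$, and note that $F_K\le C+Kr^2$. We obtain $\||U|_{\rm op}\|_4\le C\Lambda_L$, where
$$\Lambda_L^2=(L\vee P)+LPr^2+(L\wedge P)(L\vee P)^{2-2\beta}\ln^3n .$$

Next,
$$m(\widehat R_j-\widehat R_j^s)=\sum_td_{s,t}\widetilde u_{t-j}+\sum_td_{s,t}\widetilde u^{\,s}_{t+j}.$$
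For $s>-m$, split $d_s$ into the bands of Step 2. The Euclidean length of band $L$ has $L^4$ norm at most $ML^{1/2-\beta}$. Hölder's inequality gives
$$m\||\widehat R-\widehat R^s|\|_2\le C\sum_LL^{1/2-\beta}\Lambda_L,$$
the sum being over powers of two $L\le2m$. For $s\le-m$, the corresponding bound is $C\||d_s|\|_4\Lambda_m$. The Efron–Stein inequality and (B.4) now yield
$$\mathbb E|X|^2\le\frac Cn\Big(\sum_LL^{1/2-\beta}\Lambda_L\Big)^2.$$

Up to constants, the three terms of $\Lambda_L$ contribute to this sum at most
$$P^{1/2}+n^{1-\beta},\qquad P^{1/2}n^{1-\beta}r,\qquad \big(P^{2-2\beta}+P^{1/2}n^{3/2-2\beta}\big)(\ln n)^{5/2}.$$
If $\beta\le3/4$, then $P^{4-4\beta}\le Pn^{3-4\beta}$. If $\beta>3/4$, Young's inequality for products gives $P^{4-4\beta}\ln^5n\le C(P+n^{2-2\beta})$. This proves (B.9).

**Step 5: linear combinations of the sampling error.** For $a\in\mathbb R^P$, with $a_0=0$,
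$$\mathbb E|Au|^2=\mathbb E|A'u|^2=m\,a'\Gamma a,\qquad \Gamma_{jk}=\{1-(j\vee k)/m\}R_{j-k}.$$
The off-diagonal part of $\Gamma$ has squared Frobenius norm at most $2Pr^2$. Let $B$ be obtained from this part by setting to zero all eigenvalues that are at most $1$. Then
$$\Gamma\preceq(R_0+1)I+B,\qquad \operatorname{tr}B\le\operatorname{tr}B^2\le2Pr^2 .$$
Put $\nu(a)=|a|+|B^{1/2}a|$. By (B.2) and (B.6), every deterministic $a$ satisfies
$$m^{-1}\mathbb E|(A+A')u|^2\le C\nu(a)^2,\qquad \mathbb E|a'X|\le C\eta\,\nu(a).\tag{B.10}$$

Apply the second bound to $a=B^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector, and average over $\zeta$. This gives
$$\mathbb E|B^{1/2}X|\le C\eta\big\{(\operatorname{tr}B)^{1/2}+(\operatorname{tr}B^2)^{1/2}\big\}\le C\eta P^{1/2}r .$$
Also, $\nu(\overline R)\le C(r+P^{1/4}r^{3/2})$. The definition of $\overline r$ gives
$$\eta\le\overline r,\qquad \eta(P/n)^{1/2}\le\overline r^{\,2},\qquad P^{1/2}\eta^2(\ln n)^{5/2}\le\overline r.$$
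Combining these bounds with (B.9), and using $\overline rr\le\overline r^{\,2}+\overline r^{\,1/2}r^{3/2}$, we obtain
$$\eta\,\nu(\overline R)+\eta\,\mathbb E\nu(\widehat R)\le C\big(\overline r^{\,2}+\overline r^{\,1/2}r^{3/2}\big).\tag{B.11}$$

**Step 6: conclusion.** Let $y=(u_{2m+1},\dots,u_{3m})'$. Let $y^*$ be its version with all $e_s$, $s\le m$, replaced by independent copies, and put $w=y-y^*$. By (B.1), $\xi=|w|/(m^{1/2}\eta)$ satisfies $\mathbb E\xi^2\le C$.

The vector $y^*$ is independent of the first block and has the same law. Let $X^*$ be its centered vector of sample covariances. Take $a=\widehat R^{(1)}=\overline R+X$, with Toeplitz matrix $A$. Since $\widehat T_P=m^{-1}y'Ay$,
$$\widehat T_P-|\overline R|^2=\overline R'X+a'X^*+m^{-1}w'(A+A')y^*+m^{-1}w'Aw .$$
Moreover, $|A|_{\rm op}\le H_P+\widehat R_0\le2H_P$, where $H_P$ refers to the first block. The absolute value of the last display is therefore at most $(1+\xi^2)Y_P$, with
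$$Y_P=|\overline R'X|+|a'X^*|+\eta\,m^{-1/2}|(A+A')y^*|+2\eta^2H_P .$$

Apply (B.10) to the first term, and conditionally on $a$ to the second and third. By (B.11), their expectations are at most $C(\overline r^{\,2}+\overline r^{\,1/2}r^{3/2})$. Finally, $F_P\le C+P^{1/2}r$ and (B.8) give
$$\eta^2\,\mathbb EH_P\le C\big(\eta^2+P^{1/2}\eta^2r+P\eta^4\ln^3n\big)\le C\big(\overline r^{\,2}+\overline rr\big).$$
This proves the proposition. $\square$
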